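# A short proof of the Alberink–Bentkus bound for U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a non-degenerate U-statistic of order 2 in i.i.d. observations, whose linear part has a finite third moment and whose quadratic part has a finite variance. Alberink and Bentkus showed that its distribution function differs from a corrected normal law by at most an absolute constant times the Lyapunov ratio of the linear part plus the normalized variance of the quadratic part. We give a short proof, based on one recursion for characteristic functions that holds on the whole range of frequencies. The only result quoted is Esseen's smoothing lemma.

*Key words and phrases:* U-statistics, Berry–Esseen bound, corrected normal approximation, Lindeberg's method.

*A.M.S. classification:* 60F05, 62E20.

## 1 Introduction and results

Let $X,\overline X,X_1,\dots,X_n$, $n\ge2$, be independent with a common law $\mu$ on a measurable space. Let $H$ be a real, symmetric, measurable kernel with $\mathbb E|H(X,\overline X)|<\infty$. Both $\mu$ and $H$ may vary with $n$. Put $\theta:=\mathbb E H(X,\overline X)$ and

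$$g(x):=\mathbb E H(X,x)-\theta,\qquad h(x,y):=H(x,y)-g(x)-g(y)-\theta .$$

Then $\mathbb E g(X)=0$, and $h$ is degenerate: $\mathbb E h(X,x)=0$ for $\mu$-almost all $x$. For $\mathbb U:=\binom n2^{-1}\sum_{j<k}H(X_j,X_k)$, the Hoeffding decomposition reads

$$\mathbb T:=\frac{\sqrt n}{2}(\mathbb U-\theta)=\frac1{\sqrt n}\sum_{k=1}^n g(X_k)+\frac1{(n-1)\sqrt n}\sum_{1\le j<k\le n}h(X_j,X_k).\tag{1}$$

The relevant moments are

$$s^2:=\mathbb E g^2(X),\qquad \beta:=\mathbb E|g(X)|^3,\qquad \gamma:=\mathbb E h^2(X,\overline X),\qquad \sigma^2:=\mathbb E\,\mathbb T^2=s^2+\frac{\gamma}{2(n-1)},$$

$$\varepsilon:=\frac{\beta}{s^3\sqrt n},\qquad \delta:=\frac{\gamma}{s^2n},\qquad \kappa:=\frac{\mathbb E\,g(X)g(\overline X)h(X,\overline X)}{s^3\sqrt n}.$$

By the Cauchy–Schwarz inequality, $|\kappa|\le\sqrt\delta$. With $\Phi$ the standard normal distribution function, let

$$G:=\Phi-\tfrac12\kappa\,\Phi''',\tag{2}$$

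$$\Gamma:=\sup_x|\mathbb P(\mathbb T/s\le x)-G(x)|,\qquad \Delta:=\sup_x|\mathbb P(\mathbb T/s\le x)-\Phi(x)|.$$

Here and below, $A\ll B$ means $A\le cB$ with an absolute constant $c$. We prove the main theorem of Alberink and Bentkus (2001).

**Theorem 1.** *Let $0<s^2<\infty$, $\beta<\infty$ and $\gamma<\infty$. Then*

$$\Gamma\ll\varepsilon+\delta\qquad\text{and}\qquad\Delta\ll\varepsilon+\delta+|\kappa|.\tag{3}$$

*Both bounds remain true if $s$ is replaced by $\sigma$ in the definitions of $\varepsilon,\delta,\kappa,\Gamma$ and $\Delta$.*

The finiteness of $\beta$ and $\gamma$ is no restriction, since the bounds are void otherwise. One misprint has been corrected. In the version of their paper available to us, Alberink and Bentkus write a plus sign in (2). Their proof, however, works with the transform $(1+\frac12\kappa(it)^3)e^{-t^2/2}$, which belongs to the minus sign. Example 2 shows that the minus sign is necessary.

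Berry–Esseen bounds of order $n^{-1/2}$ for U-statistics were obtained, among others, by Callaert and Janssen (1978), van Zwet (1984) and Friedrich (1989). The bound $\Delta\ll\varepsilon+\sqrt\delta$ can be proved by Stein's method, see Chen and Shao (2007). The difficulty in (3) is to obtain the first power of $\delta$ without a logarithm. Such a factor is present in Borovskikh (2000) and, for U-statistics of any fixed order, in Bentkus, Jing and Zhou (2009).

We know of two arguments that avoid it. Alberink and Bentkus (2001), see also their paper of 2002, truncate the kernel and recompute the Hoeffding decomposition. They then treat three ranges of frequencies separately. On the two upper ranges they expand the square of a quadratic sum according to the overlap of the index pairs, and on the last one they use blocks of about $nt^{-2}\log t$ observations. Jing, Liu, Wang and Zhou (2026) recently removed the logarithm for every fixed order. They also use such blocks, together with three expansions from Bentkus, Jing and Zhou (2009), and they control an exceptional event through cancellation in Prawitz's signed smoothing inequality. Their theorem is more general than Theorem 1. Our argument concerns order 2 only.

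The proof below has no blocks, no division of the frequency range and no second Hoeffding decomposition. We add the rows $\sum_{l>k}h(X_k,X_l)$ to the linear part one at a time. When $k$ rows are present, the statistic is, given $X_1,\dots,X_k$, a constant plus a sum of $n-k$ i.i.d. terms. Its conditional characteristic function is therefore an exact power. To keep this power small, we reset the running sum of the functions $h(X_j,\cdot)$ to zero whenever its norm becomes too large, which happens at all only with probability $O(\delta)$. The error at step $k$ is then a number $q_k$ times a fixed function of $t\sqrt{(n-k)/n}$, with $\sum q_k\ll\varepsilon+\delta$. Since $dt/t$ is invariant under scaling, no logarithm arises.

Several ingredients are borrowed. Changing one term at a time is the method of Lindeberg (1922). The martingale form of (1) is classical, see for instance Hall (1984), as is the control of conditional variances by stopping, see Hall and Heyde (1980). Alberink and Bentkus (2001) already use the rows, and they obtain decay of conditional characteristic functions from small conditional variances. The squared norm of the running sum, without resets, is up to scaling the submartingale to which Jing et al. (2026) apply Doob's inequality. What we have not found elsewhere is the use of resets together with the recursion of Lemma 5.

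**Notation.** We write $e\{y\}:=\exp\{iy\}$, and $\mathbb I\{A\}$ for the indicator of $A$. The norm of the complex space $L^2(\mu)$ is $\|\cdot\|$. A function $u\in L^2(\mu)$ is *centered* if it is real and $\int u\,d\mu=0$. The symbol $O(B)$ stands for a quantity of modulus $\ll B$.

## 2 An example

**Example 2.** Let $\mathbb P(X=\pm1)=\frac12$ and $H(x,y)=x+y+n^{1/4}xy$. Then $s=1$, $\varepsilon=\delta=n^{-1/2}$ and $\kappa=n^{-1/4}$. By Theorem 1, the distribution function of $\mathbb T$ lies within $O(n^{-1/2})$ of $\Phi-\frac12\kappa\Phi'''$. Its distance from $\Phi+\frac12\kappa\Phi'''$ is therefore of exact order $n^{-1/4}$, so (3) fails with the opposite sign in (2).

## 3 Proof of Theorem 1

By scaling we take $s=1$, so that $\|g\|=1$ and $\beta\ge1$. If $\delta>1$, then $\Gamma\ll1+|\kappa|\ll\delta$. Hence, until the replacement of $s$ by $\sigma$ at the very end, we assume that $\delta\le1$. Put

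$$w:=\frac h{n-1},\qquad \omega^2:=\mathbb E w^2(X,\overline X)=\frac{n\delta}{(n-1)^2}\le\frac{4\delta}n .$$

### 3.1 Resetting the running sum

The random functions $\xi_k:=w(X_k,\cdot)$ are almost surely centered, and $\mathbb E\|\xi_k\|^2=\omega^2$. Starting from $v_0:=0$, define for $1\le k\le n$

$$\eta_k:=(v_{k-1}+\xi_k)\,\mathbb I\{\|v_{k-1}+\xi_k\|>\tfrac1{10}\},\qquad v_k:=v_{k-1}+\xi_k-\eta_k .$$

Thus $v_k$ is the running sum, and $\eta_k$ is what is discarded if a reset occurs at time $k$. Both are centered functions determined by $X_1,\dots,X_k$. They are jointly measurable in the sample and their argument, by Fubini's theorem and induction. By construction,

$$\|v_k\|\le\tfrac1{10},\qquad\text{and either}\quad\eta_k=0\quad\text{or}\quad\|\eta_k\|>\tfrac1{10}.\tag{4}$$

Finally, for $0\le k\le n$, let

$$u_k:=g+v_k,\qquad S_k:=\frac1{\sqrt n}\sum_{j=1}^ku_{j-1}(X_j).$$

**Lemma 3.** *For all $k\le n$,*

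$$\mathbb E\|v_k\|^2+\sum_{j=1}^k\mathbb E\|\eta_j\|^2\le4\delta .\tag{5}$$

*Moreover, $\mathbb P(S_n\ne\mathbb T)\le400\,\delta$.*

*Proof of Lemma 3.* At least one of $v_k$ and $\eta_k$ is zero, so

$$\mathbb E\|v_k\|^2+\mathbb E\|\eta_k\|^2=\mathbb E\|v_{k-1}+\xi_k\|^2=\mathbb E\|v_{k-1}\|^2+\omega^2 .$$

The cross term vanishes on integrating over $X_k$, because $w$ is degenerate. Summation shows that the left side of (5) equals $k\omega^2\le4\delta$.

If no reset occurs, then $v_k=\xi_1+\dots+\xi_k$ for all $k$, and $S_n=\mathbb T$ by (1). By (4) and (5), the probability of a reset is at most $100\sum_j\mathbb E\|\eta_j\|^2\le400\,\delta$. $\square$

### 3.2 Expansion of the characteristic function on $(0,1/\varepsilon]$

Fix $0<t\le1/\varepsilon$ and put $\tau:=t/\sqrt n$, so that $\tau\le1/\beta\le1$. Let $\mathcal C$ be the convex set of centered functions $u$ with $\|u-g\|\le\frac1{10}$. It contains every $u_k$. For $u\in\mathcal C$ and centered $y$, let

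$$\psi(u):=\int e\{\tau u\}\,d\mu,\qquad D(u,y):=\frac d{d\lambda}\psi(u+\lambda y)\Big|_{\lambda=0}=i\tau\int(e\{\tau u\}-1)\,y\,d\mu .$$

We write $\rho(z):=z^2e^{-z^2/10}$, and use repeatedly that $z^pe^{-z^2/5}\ll\rho(z)$ for $z>0$ and $2\le p\le6$.

**Lemma 4.** *Let $u\in\mathcal C$, let $y$ be centered, let $m\ge1$ be an integer, and put $z:=\tau\sqrt m$. Then*

$$|\psi(u)|\le e^{-\tau^2/5},\qquad |m\,\psi(u)^{m-1}D(u,y)|\ll\rho(z)\|y\| .\tag{6}$$

*If also $u+y\in\mathcal C$, then*

$$\psi(u+y)^m-\psi(u)^m=m\,\psi(u)^{m-1}D(u,y)+O\big(\rho(z)\|y\|^2\big).\tag{7}$$

*Proof of Lemma 4.* By the Cauchy–Schwarz inequality,

$$|D(u,y)|\le\tau^2\|u\|\,\|y\|\le\tfrac{11}{10}\tau^2\|y\|.\tag{8}$$

Taylor's formula gives

$$|\psi(g)-1+\tfrac12\tau^2|\le\tfrac16\beta\tau^3\le\tfrac16\tau^2,\tag{9}$$

so that $|\psi(g)|\le1-\frac13\tau^2$. Applying (8) along the segment from $g$ to $u$, we obtain

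$$|\psi(u)|\le1-\tfrac13\tau^2+\tfrac{11}{100}\tau^2\le e^{-\tau^2/5}.$$

As $\tau\le1$, it follows that $|\psi(u)|^{l}\ll e^{-z^2/5}$ for all $l\ge\max(m-2,0)$. Together with (8), this proves (6).

For (7), let $\chi(\lambda):=\psi(u+\lambda y)$, $0\le\lambda\le1$. Since $u+\lambda y\in\mathcal C$, we have $|\chi'|\ll\tau^2\|y\|$ by (8), and clearly $|\chi''|\le\tau^2\|y\|^2$. Hence

$$|(\chi^m)''|\ll(m^2\tau^4+m\tau^2)\,e^{-z^2/5}\|y\|^2\ll\rho(z)\|y\|^2,$$

and Taylor's formula yields (7). $\square$

We interpolate between the linear part and $S_n$ by means of

$$f_k:=\mathbb E\,e\{tS_k\}\,\psi(u_k)^{n-k},\qquad 0\le k\le n .$$

In particular, $f_0=\psi(g)^n$ and $f_{n-1}=f_n=\mathbb E\,e\{tS_n\}$. For $a\in L^2(\mu)$ define

$$W(a):=\iint w(x,x')\,a(x)\,a(x')\,\mu(dx)\,\mu(dx').$$

By the Cauchy–Schwarz inequality,

$$|W(a)-W(a')|\le\omega\,\|a-a'\|\,(\|a\|+\|a'\|).\tag{10}$$

**Lemma 5.** *Let $1\le k\le n-1$, $m:=n-k$ and $z:=\tau\sqrt m$. Then*

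$$f_k-f_{k-1}=b_kf_{k-1}+O\big(q_k\,\rho(z)\big),$$

*where*

$$b_k:=m(i\tau)^3W(g),\qquad q_k:=(\varepsilon+\delta)\,n^{-1/4}m^{-3/4}+\mathbb E\|\eta_k\|^2 .$$

*Proof of Lemma 5.* Write $u:=u_{k-1}$, which is determined by $X_1,\dots,X_{k-1}$. Since $tS_k=tS_{k-1}+\tau u(X_k)$, integration over $X_k$ shows that $f_{k-1}=\mathbb E\,e\{tS_k\}\psi(u)^m$. Therefore

$$f_k-f_{k-1}=\mathbb E\,e\{tS_k\}\big(\psi(u+\xi_k-\eta_k)^m-\psi(u)^m\big).$$

Apply (7) with $y=\xi_k-\eta_k$, and use (6) to drop $\eta_k$ from the linear term. The total error is

$$\ll\rho(z)\,\big(\omega^2+\mathbb E\|\eta_k\|^2+\mathbb E\|\eta_k\|\big)\ll q_k\,\rho(z),$$

because $\omega^2\le4\delta/n\le4q_k$ and, by (4), $\|\eta_k\|\le10\|\eta_k\|^2$. What remains is $m\,\mathbb E\,e\{tS_k\}\psi(u)^{m-1}D(u,\xi_k)$. Here we integrate over $X_k$ again. As $w$ is degenerate,

$$\int e\{\tau u(x)\}\,D\big(u,w(x,\cdot)\big)\,\mu(dx)=i\tau\,W(a),\qquad a:=e\{\tau u\}-1 .$$

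Thus

$$f_k-f_{k-1}=i\tau m\,\mathbb E\,e\{tS_{k-1}\}\psi(u)^{m-1}W(a)+O\big(q_k\,\rho(z)\big).\tag{11}$$

Since $W$ is homogeneous of degree 2, we also have

$$b_kf_{k-1}=i\tau m\,\mathbb E\,e\{tS_{k-1}\}\psi(u)^{m-1}W(a'),\qquad a':=i\tau\,\psi(u)\,g .\tag{12}$$

It remains to compare $a$ and $a'$. Both have norm $\ll\tau$. Using $|e\{x\}-1-ix|\le|x|^{3/2}$, $|1-\psi(u)|\le\tau^2$ and $\tau\le1\le\beta$, we get

$$\begin{aligned}\|a-a'\|&\le\|e\{\tau u\}-e\{\tau g\}\|+\|e\{\tau g\}-1-i\tau g\|+\tau|1-\psi(u)|\\&\le\tau\|v_{k-1}\|+2\tau^{3/2}\beta^{1/2}.\end{aligned}$$

By (5), $\mathbb E\|v_{k-1}\|\le2\sqrt\delta$. So, by (6) and (10), the main term of (11) differs from (12) by

$$\begin{aligned}&\ll m\tau^2e^{-z^2/5}\sqrt{\delta/n}\,\big(\tau\sqrt\delta+\tau^{3/2}\beta^{1/2}\big)\\&=e^{-z^2/5}\big(z^3\,\delta\,n^{-1/2}m^{-1/2}+z^{7/2}\sqrt{\varepsilon\delta}\;n^{-1/4}m^{-3/4}\big)\ll q_k\,\rho(z).\qquad\square\end{aligned}$$

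### 3.3 Summation and smoothing

Let $c_k:=\binom{n-k}2(i\tau)^3W(g)$ for $0\le k\le n-1$. Since $W(g)=\kappa\sqrt n/(n-1)$, we have

$$c_0=\tfrac12\kappa(it)^3,\qquad c_{n-1}=0,\qquad c_{k-1}-c_k=b_k .$$

The last relation gives

$$(1+c_k)f_k-(1+c_{k-1})f_{k-1}=(1+c_k)(f_k-f_{k-1}-b_kf_{k-1})+b_kc_kf_{k-1}.\tag{13}$$

Write $z_k:=t\sqrt{(n-k)/n}$. From $|W(g)|\le\omega\le2\sqrt{\delta/n}$, $\delta\le1$ and (6) we obtain

$$|c_k|\le z_k^3,\qquad |b_kc_k|\le2z_k^6\,\delta/n,\qquad|f_{k-1}|\le e^{-z_k^2/5}.$$

By Lemma 5, the right side of (13) is therefore $O\big(q_k(1+z_k^3)\rho(z_k)\big)$. Summing over $1\le k\le n-1$,

$$\big|\mathbb E\,e\{tS_n\}-(1+c_0)\psi(g)^n\big|\ll\sum_{k=1}^{n-1}q_k\,(1+z_k^3)\,\rho(z_k).\tag{14}$$

The $q_k$ do not depend on $t$. By (5) and $\sum_{m\le n}m^{-3/4}\le4n^{1/4}$, they satisfy $\sum_kq_k\le8(\varepsilon+\delta)$.

Next, (9) implies $|\psi(g)-e^{-\tau^2/2}|\le\frac16\beta\tau^3+\frac18\tau^4\le\beta\tau^3$. Both $\psi(g)$ and $e^{-\tau^2/2}$ have modulus at most $e^{-\tau^2/5}$, so

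$$|\psi(g)^n-e^{-t^2/2}|\le n\beta\tau^3e^{-(n-1)\tau^2/5}\le\varepsilon t^3e^{-t^2/10}.\tag{15}$$

The Fourier–Stieltjes transform of $G$ is $\widehat G(t)=(1+c_0)e^{-t^2/2}$, and $\sup|G'|\ll1$ because $|\kappa|\le1$. Esseen's smoothing lemma (Feller (1971), Chapter XVI, Section 3) states that, for any random variable $Y$ with mean zero and any $A>0$,

$$\sup_x|\mathbb P(Y\le x)-G(x)|\ll\frac{\sup|G'|}{A}+\int_0^A\big|\mathbb E\,e\{tY\}-\widehat G(t)\big|\,\frac{dt}t .$$

Take $Y=S_n$, which has mean zero because the $u_k$ are centered, and $A=1/\varepsilon$. Insert (14) and (15), and note that $dt/t=dz_k/z_k$. Together with Lemma 3, this gives

$$\Gamma\ll\delta+\varepsilon+\sum_{k=1}^{n-1}q_k\int_0^\infty(1+z^3)\rho(z)\,\frac{dz}z+\varepsilon\int_0^\infty(1+t^3)\,t^2e^{-t^2/10}\,dt\ll\varepsilon+\delta .$$

The bound for $\Delta$ follows from $\sup|G-\Phi|\ll|\kappa|$. This proves (3).

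Finally we replace $s=1$ by $\sigma$, now for arbitrary $\delta$, and mark the new quantities with a subscript. We have

$$1\le\sigma^2\le1+\delta,\qquad\varepsilon_\sigma=\varepsilon/\sigma^3,\qquad\delta_\sigma=\delta/\sigma^2,\qquad\kappa_\sigma=\kappa/\sigma^3 .$$

If $\delta>1$, then $\delta_\sigma>\frac12$ and $|\kappa_\sigma|\le\sqrt{\delta_\sigma}$, so that $\Gamma_\sigma\ll1+|\kappa_\sigma|\ll\delta_\sigma$. If $\delta\le1$, then $\sigma^2\le2$ and $\sup_x|xG'(x)|\ll1$, whence

$$\Gamma_\sigma\le\Gamma+\sup_x|G(\sigma x)-G(x)|+\sup_x|G(x)-G_\sigma(x)|\ll\Gamma+\log\sigma+(1-\sigma^{-3})\ll\varepsilon+\delta\ll\varepsilon_\sigma+\delta_\sigma .$$

In both cases $\Delta_\sigma\ll\Gamma_\sigma+|\kappa_\sigma|$, and Theorem 1 is proved. $\square$

## References

[1] I.B. Alberink, V. Bentkus, Berry–Esseen bounds for von Mises and U-statistics, 2001, *Lithuanian Math. J. 41, p.1–16.*

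[2] I.B. Alberink, V. Bentkus, Lyapunov-type bounds for U-statistics, 2002, *Theory Probab. Appl. 46, p.571–588.*

[3] V. Bentkus, B.-Y. Jing, W. Zhou, On normal approximations to U-statistics, 2009, *Ann. Probab. 37, p.2174–2199.*

[4] Yu.V. Borovskikh, On a normal approximation of U-statistics, 2000, *Teor. Veroyatnost. i Primenen. 45, p.469–488.*

[5] H. Callaert, P. Janssen, The Berry–Esseen theorem for U-statistics, 1978, *Ann. Statist. 6, p.417–421.*

[6] L.H.Y. Chen, Q.-M. Shao, Normal approximation for nonlinear statistics using a concentration inequality approach, 2007, *Bernoulli 13, p.581–599.*

[7] W. Feller, *An Introduction to Probability Theory and Its Applications, Vol. II*, 2nd ed., Wiley, 1971, New York.

[8] K.O. Friedrich, A Berry–Esseen bound for functions of independent random variables, 1989, *Ann. Statist. 17, p.170–183.*

[9] P. Hall, Central limit theorem for integrated square error of multivariate nonparametric density estimators, 1984, *J. Multivariate Anal. 14, p.1–16.*

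[10] P. Hall, C.C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980, New York.

[11] B.-Y. Jing, Y. Liu, S. Wang, W. Zhou, Optimal normal approximation for symmetric statistics, 2026, *arXiv:2610.02724.*

[12] J.W. Lindeberg, Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung, 1922, *Math. Z. 15, p.211–225.*

[13] W.R. van Zwet, A Berry–Esseen bound for symmetric statistics, 1984, *Z. Wahrsch. verw. Gebiete 66, p.425–440.*
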